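# Max-Weight Is Exactly 5/3-Optimal for the Age of Processed Information with Constant or Low-Variance Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors share one wireless channel to a base station, where each sensor has its own non-preemptive processor. For a reliable channel and constant processing times, Nikunram, Meesena, Turner and Supittayapornpong proved that a Max-Weight policy keeps the average weighted age of processed information within a factor 2 of the optimum. They found it nearly optimal in simulation. We show that the worst-case ratio of this policy is exactly 5/3. The upper bound holds at every load and for all initial ages. It extends to independent transmission errors with feedback, and to i.i.d. processing times whose variance is at most one third of their squared mean. The matching lower bound holds in the original setting, with a reliable channel, constant processing times and all initial ages equal to one. It shows that sensors using a vanishing fraction of the channel can make Max-Weight cost almost two thirds more than a simple periodic schedule.

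## I. Introduction

A controller can often use a sensor reading only after the reading has been both transmitted and processed. The *age of information processed* (AoIP) measures freshness at that point. Nikunram et al. [1] studied it for sensors that share a channel and feed dedicated non-preemptive processors. They proposed three 2-optimal policies, of which Max-Weight came closest to the lower bound in their simulations of large networks. They also proved that Max-Weight is 5/3-optimal at *light load*, when the channel has enough capacity to keep every processor busy. The true worst case of the policy was left undetermined.

A gap between observed and proven performance is common in this subject. The greedy maintenance rule of Anily, Glass and Hassin [2] was shown to be 2-optimal by Bar-Noy et al. [3]. Drift analyses of Max-Weight for the ordinary age of information compare it with a stationary randomized policy [4]–[6], and the resulting guarantees are regarded as conservative [7]. Without processors, offline schedules achieve ratios 9/8 [3] and $1+\epsilon$ [8] on a reliable channel, and index and threshold policies have been studied in many-user limits [9], [10]. None of these results tells us whether the near-optimality seen in [1] holds in general.

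In this paper, we determine the worst-case ratio of the Max-Weight policy of [1]. The factor 2 is never attained, but the policy can be far from optimal. Its ratio is exactly 5/3.

The usual drift argument bounds the mean priority of the nodes by the largest priority and discards the difference. We recover part of that difference by separating the slowest third of the traffic from the rest. Suppose that a fast node transmits. If the slow nodes have low priorities, the difference is large at once. If they have high priorities, it is large in the following slots, while the fast node catches up. A second Lyapunov function accounts for both cases.

The lower bound uses the processors. A node that transmits as soon as its processor is free keeps its phase forever. Many such nodes can therefore form a recurring burst in which each barely outbids a waiting node. We construct networks in which these bursts arise from the initial state used in [1].

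Our results are as follows.

- Max-Weight is 5/3-optimal at every load, for all initial ages and every tie-breaking rule (Theorem 2).
- The same guarantee covers independent transmission errors with feedback, and i.i.d. processing times with variance at most one third of the squared mean. Errors and random processing times were both proposed as future work in [1].
- The constant cannot be improved, even for a reliable channel and constant processing times. It is approached at light load from suitable initial ages (Theorem 3), and at full load when all initial ages are one (Theorem 4).

Section II gives the model, and Section III derives a lower performance bound. Section IV proves the guarantee, Section V constructs the worst-case networks, and Section VI concludes.

## II. System Model

### A. Network and Processors

There are $N$ nodes, and time is divided into slots $t=1,2,\dots$. Let $x_i(t)\in\{0,1\}$ indicate that node $i$ sends a fresh packet in slot $t$. The interference constraint is $\sum_i x_i(t)\le1$.

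A transmission from node $i$ succeeds with probability $p_i\in(0,1]$. The processing time of its packet is distributed as a positive integer random variable $Y_i$. The outcome and the processing time are independent of each other and of the past. We write

$$D_i=\mathbb E Y_i,\qquad s_i=\frac{\mathbb E Y_i^2}{D_i^2},$$

and assume throughout that $D_i<\infty$ and

$$s_i\le 4/3. \tag{1}$$

The model of [1] is the case $p_i=s_i=1$.

### B. Accepted Packets

Let $f_i(t)=1$ if a packet sent in slot $t$ would find processor $i$ occupied, and $f_i(t)=0$ otherwise. We call node $i$ *busy* or *idle* accordingly. All nodes are idle in slot 1.

A packet is *accepted* if its node is idle and the transmission succeeds. All other packets are lost. Let $u_i(t)$ indicate an acceptance. If a packet with processing time $Y$ is accepted in slot $t$, its node is busy in slots $t+1,\dots,t+Y-1$.

### C. Age of Information

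The AoIP $A_i^P(t)$ increases by one in each slot, except that the packet just described sets $A_i^P(t+Y+1)=Y+1$. The age $A_i(t)$ of the latest accepted packet evolves as

$$A_i(t+1)=A_i(t)+1-u_i(t)A_i(t). \tag{2}$$

The initial ages $A_i^P(1)=A_i(1)$ are arbitrary positive integers. For the drop-free policies of [1], which never schedule a busy node, $A_i$ is the age of unprocessed information.

### D. System Objective

A policy may be randomized. It observes past transmission outcomes and the past and current values of $f_i$. Let $\mathcal F_t$ denote this information together with the decisions up to slot $t$. For a process $X$, write

$$\langle X\rangle=\frac1T\sum_{t=1}^T\mathbb E X(t).$$

In Sections III and IV, $o(1)$ refers to $T\to\infty$ for a fixed network. We use $(v)_+=\max(v,0)$. The objective is

$$J^\pi=\limsup_{T\to\infty}\sum_i w_i\langle A_i^P\rangle,\qquad J^*=\inf_\pi J^\pi,$$

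with weights $w_i>0$. We omit the factor $1/N$ of [1], which does not affect ratios. A policy is *$k$-optimal* if $J^\pi\le kJ^*$.

## III. Lower Bound and Preliminary

### A. Processed and Accepted Ages

The first two lemmas carry the basic observations of [1] over to the random model.

**Lemma 1 (Processed and Accepted Ages).** *For every policy,*

$$J^\pi=\limsup_{T\to\infty}\sum_iw_i\langle A_i\rangle+\sum_iw_iD_i.$$

*Proof.* Fix a node and drop its index. The two ages differ only while a packet is being processed. If $Y^{(v)}$ is the processing time of the packet of slot $v$, then

$$A^P(t)=A(t)+\sum_{v<t}u(v)A(v)\,\mathbf 1\{Y^{(v)}\ge t-v\}.$$

Take expectations, use the independence of $Y^{(v)}$ from $u(v)A(v)$, and telescope with (2). This gives

$$\mathbb EA^P(t)=\mathbb E[A(t-Y')+Y'],$$

where $Y'=\min(Y,t-1)$ and $Y$ is independent of the system.

Let $\Sigma(T)=\sum_{t\le T}\mathbb EA(t)$. For every fixed $K$,

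$$\Pr(Y\le K)\,\Sigma(T-K)+TD-o(T)\le\sum_{t\le T}\mathbb EA^P(t)\le\Sigma(T)+TD+DA(1).$$

Sum with the weights, divide by $T$, and let first $T$ and then $K$ tend to infinity. ∎

**Lemma 2 (Long-Term Averages).** *For every policy and node,*

$$\langle u_i\rangle\le\frac1{D_i}+o(1),\qquad \langle f_iA_i\rangle\le\langle u_i\rangle\,\frac{s_iD_i^2-D_i}2. \tag{3}$$

*If $J^\pi<\infty$, then also $\mathbb EA_i(T)=o(T)$ and $\langle u_iA_i\rangle=1+o(1)$.*

*Proof.* An acceptance with processing time $Y$ precedes the next acceptance by at least $Y$ slots. Hence $\langle u_i\rangle\,\mathbb E\min(Y_i,K)\le1+K/T$ for every $K$, which gives the first inequality. The same acceptance contributes at most $Y(Y-1)/2$ to $\sum_t f_i(t)A_i(t)$, which gives the second.

Since the age grows by at most one per slot,

$$\sum_{t\le T}A_i(t)\ge\tfrac12\big(A_i(T)-A_i(1)\big)_+^2.$$

Finite cost therefore implies $\mathbb EA_i(T)=O(\sqrt T)$. Summing (2) proves the last claim. ∎

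### B. Optimal Rates

Let $(r_i)$ be the unique solution of

$$\min\ \sum_i\frac{w_i}{r_i}\quad\text{s.t.}\quad\sum_i\frac{r_i}{p_i}\le1,\qquad 0<r_i\le\frac1{D_i}. \tag{4}$$

For $p_i=1$, these are the optimal rates of [1]. Define

$$\mu_i=\frac{r_i}{p_i},\qquad \kappa_i=\frac{w_ip_i}{r_i^2},\qquad \alpha_i=\kappa_ir_i=\frac{w_i}{\mu_i}.$$

Thus $\mu_i$ is the share of the channel planned for node $i$. By the Karush–Kuhn–Tucker conditions, a feasible vector solves (4) if and only if some $\lambda\ge0$ satisfies

$$\kappa_i\ge\lambda,\qquad \kappa_i>\lambda\Rightarrow r_i=\frac1{D_i},\qquad \lambda>0\Rightarrow\sum_i\mu_i=1. \tag{5}$$

Fix such a $\lambda$, and put

$$e_i=(\kappa_i-\lambda)\mu_i,\qquad \delta_i=\sqrt{1+(1-p_i)\mu_i^2}-1.$$

Then (5) gives

$$\sum_i\kappa_i\mu_i=\lambda+\sum_ie_i,\qquad e_i=\Big(1-\frac\lambda{\kappa_i}\Big)w_iD_i\le w_iD_i. \tag{6}$$

### C. Lower Performance Bound

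The next bound reduces to that of [1] when $p_i=s_i=1$. It combines two single-node arguments: pricing each transmission, as in the decoupled problem of [4], and optimizing the wait after a random service time, as in [11].

**Theorem 1 (Lower Bound).** *Under (1), $J^*\ge L$, where*

$$L=\sum_iw_i\Big(D_i+\frac12\Big)+\lambda\Big(\frac12+\sum_i\mu_i\delta_i\Big)+\sum_i\frac{2+3s_i}{10}\,e_i.$$

*Proof.* Take a policy of finite cost. We show that every node satisfies

$$\langle A_i\rangle\ge\frac12+\frac{1+\delta_i}{r_i}-\frac{p_i}{2r_i^2}\langle x_i\rangle-o(1), \tag{7}$$

$$\langle A_i\rangle\ge\frac12+\frac{2+3s_i}{10}D_i-o(1). \tag{8}$$

Multiply (7) by $w_i\lambda/\kappa_i$ and (8) by $w_i(1-\lambda/\kappa_i)$, and sum over the nodes. The theorem then follows from (5), (6), $\sum_i\langle x_i\rangle\le1$ and Lemma 1. We drop the node index in proving the two inequalities.

**Proof of (7).** Let $R=(1+\delta)/r$, so that $R^2=r^{-2}+(1-p)p^{-2}$. Define

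$$\phi(1)=0,\qquad \phi(a+1)=\phi(a)+\max\{R+\tfrac12-a,\ 1/p\}.$$

For every real $v$ we have $\sum_{a=1}^n(v+\frac12-a)=nv-n^2/2\le v^2/2$. Taking $v=R-1/p$ shows that

$$\phi(a+1)\le a/p+(R-1/p)^2/2.$$

Let $\Delta=\mathbb E[\phi(A(t+1))-\phi(A(t))\mid\mathcal F_t]$. If the node is busy or does not transmit, then $A(t)+\Delta\ge R+\frac12$. Otherwise,

$$A(t)+\Delta\ge A(t)+\frac1p-p\,\phi(A(t)+1)\ge\frac1p-\frac p2\Big(R-\frac1p\Big)^2=R+\frac12-\frac p{2r^2}.$$

Average over $t$. The boundary term vanishes by Lemma 2, since $\phi$ grows linearly.

**Proof of (8).** Let $\tau=(2+3s)D/10$. For $1\le s\le4/3$,

$$10s-(2+3s)(1+\sqrt s)=(\sqrt s-1)(2+4\sqrt s-3s)\ge0,$$

so $sD-\tau\ge\tau\sqrt s$. By the Cauchy–Schwarz inequality,

$$\mathbb E(Y-\tau)_+^2\ge\frac{\big(\mathbb E[Y(Y-\tau)]\big)^2}{\mathbb EY^2}=\frac{(sD-\tau)^2}{s}\ge\tau^2. \tag{9}$$

After an acceptance in slot $v$, the age takes the values $1,\dots,I$ up to the next acceptance or slot $T$, where $I\ge\min(Y^{(v)},T-v)$. The sum of $A-\frac12-\tau$ over these slots is

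$$\frac{(I-\tau)^2-\tau^2}2\ge\frac{(\min(Y^{(v)},T-v)-\tau)_+^2-\tau^2}2.$$

By (9) and monotone convergence, the conditional mean of the right side is at least $-\epsilon_{T-v}$, for a deterministic nonnegative sequence $\epsilon_n\to0$. The slots up to the first acceptance contribute at least $-\tau^2/2$. The expected total is thus at least $-o(T)$. ∎

## IV. Max-Weight Policy

### A. The Policy and Its Slack

Define the *priority* of node $i$ and the largest priority by

$$y_i(t)=(1-f_i(t))\,\alpha_iA_i(t),\qquad\theta(t)=\max_iy_i(t).$$

The Max-Weight policy schedules a node of largest priority whenever some node is idle. Among drop-free decisions, this minimizes the expected drift of $\sum_i(w_i/r_i)A_i(t)$. For $p_i=s_i=1$, it is Algorithm 3 of [1].

Define the *slack* of node $i$ and the total slack by

$$\sigma_i(t)=\theta(t)-y_i(t)\ge0,\qquad S(t)=\sum_i\mu_i\sigma_i(t),$$

and let $\underline S=\liminf_{T\to\infty}\langle S\rangle$. The next lemma is the drift argument of [1] with the slack retained.

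**Lemma 3 (Cost and Slack).** *Max-Weight has finite cost and satisfies*

$$\langle x_i\theta\rangle=\kappa_i\mu_i+o(1),\qquad \langle x_i\rangle\le\mu_i+o(1)\ \text{ if }\kappa_i>\lambda, \tag{10}$$

$$J^{MW}\le\lambda+\sum_ie_i-\underline S+\sum_iw_i\Big(D_i+\frac{s_iD_i-1}2\Big). \tag{11}$$

*Proof.* The policy schedules only idle nodes, so $\mathbb E[u_i(t)\mid\mathcal F_t]=p_ix_i(t)$. Since $x_i\theta=\alpha_ix_iA_i$, we get $\langle x_i\theta\rangle=\kappa_i\mu_i\langle u_iA_i\rangle$. By (2), $\langle u_iA_i\rangle\le1+A_i(1)/T$. As $\theta=\sum_ix_i\theta$, the average $\langle\theta\rangle$ is bounded. Moreover,

$$\sum_iw_iA_i=\sum_i\mu_iy_i+\sum_iw_if_iA_i\le\theta-S+\sum_iw_if_iA_i. \tag{12}$$

Together with (3) and Lemma 1, this shows that the cost is finite. Lemma 2 and (5) now give (10). Averaging (12) and using (3), (6) and Lemma 1 gives (11). ∎

### B. Slow and Fast Nodes

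We now bound the slack from below. Assume in this subsection that $\lambda>0$, so $\sum_i\mu_i=1$.

Order the nodes so that $r_1\le\dots\le r_N$. Let $h$ be the first index with $\sum_{i\le h}\mu_i\ge1/3$. Split each share as $\mu_i=b_i+c_i$, a *slow* part and a *fast* part, where

$$b_i=\mu_i\ \ (i<h),\qquad b_i=0\ \ (i>h),\qquad\sum_ib_i=\frac13.$$

Only node $h$ can have both parts. If $b_k>0$ and $c_j>0$, then $r_k\le r_j$. Put

$$\beta_j=\frac{c_j}{\mu_j},\qquad F_j=\sum_{k\ne j}b_k=\frac13-b_j.$$

For each $j$ with $c_j>0$, define

$$V_j(t)=\max_{0\le\nu_k\le b_k}\Bigg\{\sum_{k\ne j}\nu_k\big[y_k(t)-\alpha_j(A_j(t)-1)\big]-\frac{\kappa_j}2\Big(\sum_{k\ne j}\nu_k\Big)^2\Bigg\}. \tag{13}$$

This function estimates the slack that node $j$ must still accumulate before it can overtake the slow nodes. It satisfies $0\le V_j(t)\le\sum_k\alpha_kA_k(t)$.

**Lemma 4 (Catch-Up Drift).** *If $c_j>0$, then in every slot*

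$$\begin{aligned}\mathbb E[V_j(t+1)-V_j(t)\mid\mathcal F_t]\ge{}&p_jx_j(t)\Big(\sum_{k\ne j}b_ky_k(t)-\frac{\kappa_jF_j^2}2\Big)\\&-r_j\big(\sigma_j(t)+\alpha_j\big)-\frac{r_j(\kappa_j-\lambda)F_j}2.\end{aligned}$$

*Proof.* The calculation is in the Appendix. Its main point is that a transmission from a slow node $k$ removes an expected amount at most $p_k\mu_k=r_k\le r_j$ from $\sum_k\nu_k$. The slack of node $j$ then pays for the decrease of $V_j$. ∎

Each fast transmission incurs a loss in Lemma 4. The actual transmission rates need not equal the planned ones, so we bound the fraction of slots used by fast nodes.

**Lemma 5 (Share of Fast Transmissions).** *The quantity $z=\sum_j\beta_j\langle x_j\rangle$ is at most $25/27+o(1)$.*

*Proof.* Let $q=\langle(1-\theta/\lambda)_+\rangle$. Every node satisfies

$$\langle x_j\min(1,\theta/\lambda)\rangle\le\mu_j+o(1).$$

This follows from the first part of (10) if $\kappa_j=\lambda$, and from the second part otherwise. Since $\sum_j\beta_j\mu_j=2/3$ and $\sum_j\beta_jx_j(t)\le1$,

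$$z\le\frac23+q+o(1). \tag{14}$$

For every node $k$,

$$(1-\theta/\lambda)_+\le(1-r_kA_k)_++r_kf_kA_k.$$

Indeed, $\theta\ge\lambda r_kA_k$ if $k$ is idle, and the right side is at least one if $k$ is busy.

The first term on the right sums to at most $1/(2r_k)$ over each interval into which the acceptances of node $k$ divide time. By (1), (3) and $r_kD_k\le1$, the second term has average at most $2\langle u_k\rangle/(3r_k)$. Therefore

$$q\le\frac{7\langle u_k\rangle}{6r_k}+o(1)=\frac{7\langle x_k\rangle}{6\mu_k}+o(1).$$

Multiplying by $b_k$ and summing over $k$ gives $q/3\le\frac76(1-z)+o(1)$. Substitution into (14) proves the claim. ∎

**Lemma 6 (Guaranteed Slack).** *If $\lambda>0$, then*

$$\underline S+\sum_iw_i\ge\lambda\Big(\frac16+\frac1{243}-\frac{\mu_h^2}4\Big).$$

*Proof.* Average Lemma 4 over time and multiply by $\beta_j/p_j$. The boundary term vanishes by Lemma 2. Since $c_j\alpha_j\le w_j$,

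$$c_j\langle\sigma_j\rangle+w_j\ge\beta_j\Big\langle x_j\sum_{k\ne j}b_ky_k\Big\rangle-\frac{\beta_j\kappa_jF_j^2}2\langle x_j\rangle-\frac{\beta_jF_je_j}2-o(1). \tag{15}$$

This also holds trivially if $c_j=0$. At most one node transmits in a slot, so the slow parts satisfy

$$\sum_kb_k\langle\sigma_k\rangle\ge\sum_j\beta_j\Big\langle x_j\sum_{k\ne j}b_k(\theta-y_k)\Big\rangle. \tag{16}$$

Add (16) to the sum of (15) over $j$. The priorities $y_k$ cancel, and (10) gives

$$\langle S\rangle+\sum_iw_i\ge\sum_j\beta_jF_j\Big(\kappa_j\mu_j-\frac{\kappa_jF_j}2\langle x_j\rangle-\frac{e_j}2\Big)-o(1).$$

We have $\kappa_j\mu_j=\lambda\mu_j+e_j$ and $F_j\le1/3$. By (10), $\kappa_j\langle x_j\rangle\le\lambda\langle x_j\rangle+e_j+o(1)$. Thus the expression in parentheses is at least

$$\lambda\mu_j-\lambda\langle x_j\rangle/6+e_j/3-o(1).$$

Dropping $e_j/3$ yields

$$\langle S\rangle+\sum_iw_i\ge\lambda\Big(\sum_jc_jF_j-\frac z{18}\Big)-o(1).$$

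Finally, $\sum_jc_jF_j=\frac29-b_hc_h\ge\frac29-\frac{\mu_h^2}4$. Apply Lemma 5 and note that $\frac29-\frac{25}{486}=\frac16+\frac1{243}$. ∎

### C. Performance Guarantee

**Theorem 2 (Performance Guarantee of Max-Weight).** *For every network of Section II satisfying (1), all initial ages and every tie-breaking rule,*

$$J^{MW}\le\frac53L\le\frac53J^*.$$

*Proof.* Subtracting (11) from $\frac53L$ gives

$$\frac53L-J^{MW}\ge\underline S-\frac\lambda6+\frac43\sum_iw_i+\frac53\lambda\sum_i\mu_i\delta_i+\sum_i\frac{4-3s_i}6(w_iD_i-e_i).$$

The last sum is nonnegative by (1) and (6). This settles the case $\lambda=0$.

Suppose $\lambda>0$, and write $\mu=\mu_h$ and $p=p_h$. We have $w_h=\kappa_hp\mu^2\ge\lambda p\mu^2$. By Lemma 6, it suffices to show that

$$\frac1{243}-\frac{\mu^2}4+\frac{p\mu^2}3+\frac53\mu\Big(\sqrt{1+(1-p)\mu^2}-1\Big)\ge0 \tag{17}$$

for $0\le p,\mu\le1$. The left side is concave in $p$ and positive at $p=1$. It remains to check $p=0$, where the last term equals

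$$\frac{5\mu^3}{3\big(1+\sqrt{1+\mu^2}\big)}.$$

If $\mu\ge1/2$, this term is at least $\frac23\mu^3\ge\mu^2/4$. If $\mu\le1/2$, it is at least $\frac34\mu^3$, and the maximum of $\frac14\mu^2-\frac34\mu^3$ is $1/243$, attained at $\mu=2/9$. This proves (17), and Theorem 1 completes the proof. ∎

## V. Worst-Case Networks

All networks in this section have a reliable channel and constant processing times, as in [1]. By Lemma 1, a node that transmits exactly every $D_i$ slots contributes $w_i(3D_i+1)/2$ to the cost.

**Example.** Let node 0 have $D_0=1$ and $w_0=0.9$. For $k=1,\dots,100$, let node $k$ have $D_k=1000$ and $w_k=(k+1)/10^6$. Then $r_0=0.9$ and $r_k=1/1000$. The priority of node 0 equals its age, and node $k$ has priority $k+1$ when it becomes idle after a transmission.

Choose initial ages under which nodes $1,\dots,100$ transmit first, in that order. They repeat this burst every 1000 slots, since node 0 has priority only $k$ in the $k$th slot of the burst. We call such nodes *blockers*. The cost is about $14.07$. Placing the blockers in alternate slots gives about $9.62$, so the ratio exceeds $1.46$.

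Below, asymptotic notation refers to a parameter $m\to\infty$.

### A. Light Load

We first show that the light-load guarantee of [1] is tight when the initial ages may be chosen.

**Theorem 3 (Tightness at Light Load).** *For every $\epsilon>0$, there are a network with $p_i=s_i=1$ and $\sum_i1/D_i\le1$, and a choice of initial ages, such that $J^{MW}\ge(5/3-\epsilon)J^*$ under every tie-breaking rule.*

*Proof.* Let $m\ge2$, $n=m^4$ and $Q=(m+1)m^5$. Take $m$ regular nodes with processing time $m+1$ and weight $1/(m+1)$. Add blockers $k=1,\dots,n$ with processing time $Q$ and weight $(k+m+1)/Q^2$.

Here $\sum_i1/D_i\le1$, so $r_i=1/D_i$. The priority of an idle regular node equals its age. Blocker $k$ has priority $k+m+1$ at age $Q$.

Give the regular nodes initial age one. Choose the initial ages of blockers $n,n-1,\dots,1$ in turn. Make each so large that its initial priority exceeds every priority that a previously treated node, regular or blocker, can reach by slot $n$. Then blocker $k$ transmits in slot $k$.

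In the next $m$ slots, each regular node transmits once. Each then transmits every $m+1$ slots up to slot $Q$. In slot $Q+k$, their ages are therefore at most $m+k$, and blocker $k$ wins. By induction, this pattern repeats in every block of $Q$ slots.

Let $H=\sum_k(k+m+1)/Q$, so that $H\sim n^2/(2Q)\sim m^2/2$. The blockers cost $(3/2+o(1))H$. Every regular node has age at least $k$ in the $k$th slot of a burst, so these nodes cost at least

$$\frac m{m+1}\cdot\frac{n^2}{2Q}=(1-o(1))H.$$

For comparison, give the regular nodes the nonzero residues modulo $m+1$, and give blocker $k$ the residue $k(m+1)$ modulo $Q$. This schedule is feasible and costs $(3/2+o(1))H+O(m)$. Hence $J^{MW}/J^*\ge5/3-o(1)$. ∎

### B. Unit Initial Ages

When all initial ages are one, blockers with a common processing time first transmit in decreasing order of priority. The burst needs the opposite order. We resolve this by letting many nodes, with different processing times, share each position of the burst.

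**Lemma 7 (Sharing the Positions).** *Let $2\le n<Q$. There is a finite family of integer pairs $(a,M)$ with $1<a\le M$ and $Q\mid M$, each with a position $k\in\{1,\dots,n\}$ such that $a\equiv k\pmod Q$, for which:*

1. *the residue classes $a\bmod M$ are pairwise disjoint;*
2. *every pair of position $k$ satisfies $k+1<M/(a-\frac12)<k+2$;*
3. *for $k\ge2$, every $a$ of position $k-1$ exceeds every $a$ of position $k$;*
4. *the classes of position $k$ cover at least a fraction $1-n^{-2}$ of the class $k\bmod Q$.*

*Proof.* Treat the positions in the order $n,n-1,\dots,1$. For position $k$, let $M_0$ be a positive multiple of $Q$ exceeding every $a$ chosen so far. Put $K=(k+1)(k+2)$ and $M_\ell=K^\ell M_0$.

In stage $\ell=1,2,\dots$, add $(a,M_\ell)$ for every integer $a\equiv k\pmod Q$ that lies in no earlier class and satisfies

$$(k+1)M_{\ell-1}<a\le(k+2)M_{\ell-1}.$$

This gives $1<a\le M_\ell$ and properties 2 and 3.

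Before the stage, the uncovered part of $k\bmod Q$ is a union of classes modulo $M_{\ell-1}$. The interval above contains one representative of each. The stage therefore takes exactly one of the $K$ subclasses modulo $M_\ell$ from each uncovered class. This preserves property 1 and multiplies the uncovered fraction by $1-1/K$. Property 4 holds after finitely many stages. ∎

**Theorem 4 (Tightness from Unit Initial Ages).** *For every $\epsilon>0$, there is a network with $p_i=s_i=1$ and all initial ages equal to one such that $J^{MW}\ge(5/3-\epsilon)J^*$. The largest priority is unique in every slot.*

*Proof.* Let $m\ge3$, $n=m^2$ and $Q=m^3$. For each pair of Lemma 7, create a blocker with

$$D=M,\qquad w=\frac1{M(a-\frac12)}.$$

Let $\rho=\sum1/M$, summed over the blockers. Disjointness gives $\rho\le n/Q<1/2$. Add node 0 with $D_0=1$ and $w_0=1-\rho$.

**Rates.** Give each blocker rate $1/M$ and give node 0 rate $1-\rho$. Each blocker has $\kappa=M/(a-\frac12)>2$, while $\kappa_0=1/(1-\rho)<2$. Thus (5) holds with $\lambda=\kappa_0$, and these rates solve (4). Consequently $\alpha_0=1$, and each blocker has $\alpha=1/(a-\frac12)$.

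**Schedule.** Say that blocker $(a,M)$ *owns* the slots $a,a+M,a+2M,\dots$. We prove by induction on $t$ that each owned slot is used by its owner, and every other slot by node 0.

Node 0 is always idle and has priority at least one. A blocker with $a>t$ has age $t$ and priority $t/(a-\frac12)<1$. A blocker with $a<t$ is busy unless it owns $t$. So only an owner of $t$ can compete with node 0. Suppose there is one, with position $k$.

- If $t=a$, then slot $t-1$ has no owner. For $k\ge2$ this follows from property 3, and for $k=1$ the slot is a multiple of $Q$. Hence node 0 has priority one, while the owner has priority $a/(a-\frac12)>1$.
- If $t>a$, the owner has age $M$ and priority greater than $k+1$. Node 0 transmitted in slot $t-k$, which is a positive multiple of $Q$. Its priority is therefore at most $k$.

The owner wins strictly in both cases, which completes the induction.

**Cost.** Let $H=\sum1/(a-\frac12)=\sum\kappa/M$, summed over the blockers. Properties 2 and 4 give

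$$\frac{1-n^{-2}}Q\sum_{k=1}^n(k+1)\le H\le\frac1Q\sum_{k=1}^n(k+2).$$

Thus $H\sim n^2/(2Q)=m/2$, and the blockers cost $(3/2+o(1))H$.

Divide time into consecutive blocks of $Q$ slots. By property 4, all $n$ positions are owned in at least a fraction $1-1/n$ of the blocks. In those positions, the age of node 0 runs through $1,\dots,n$. Its cost is at least

$$(1-\rho)\Big(1-\frac1n\Big)\frac{n^2}{2Q}=(1-o(1))H.$$

Therefore $J^{MW}\ge(5/2-o(1))H$.

Now delay every transmission of every blocker of position $k$ by $k$ slots, and give the remaining slots to node 0. The blockers keep their periods and use the residues $2,4,\dots,2n$ modulo $Q$. Since $2n<Q$, they neither collide nor occupy adjacent slots. Hence $A_0(t)\le2$ for all $t$, and

$$J^*\le(3/2+o(1))H+3.$$

As $H\to\infty$, the theorem follows. ∎

Theorems 2 and 4 together determine the ratio.

**Corollary 1 (Exact Ratio).** *Over networks with a reliable channel, constant processing times and unit initial ages,*

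$$\sup\frac{J^{MW}}{J^*}=\frac53.$$

*The supremum is unchanged if arbitrary initial ages, independent errors with feedback, and i.i.d. processing times satisfying (1) are allowed.*

## VI. Conclusions and Future Research

The Max-Weight policy of [1] has worst-case ratio exactly 5/3 for the average weighted AoIP. Independent channel errors with feedback and processing times satisfying (1) leave this value unchanged. In the worst-case networks, Max-Weight serves every node at its optimal rate. The entire loss comes from the relative phases of the transmissions, which the processors preserve and the policy never corrects.

Some restriction on the processing times is necessary. Take one node on a reliable channel, with $Y=K^2$ with probability $K^{-2}$ and $Y=1$ otherwise. Max-Weight has average AoIP of order $K^2$, while waiting until age at least $K$ gives order $K$. This is the benefit of waiting identified in [11]. We do not know the largest constant that can replace $4/3$ in (1).

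The networks of Theorem 4 are very large, and the worst ratio for a given $N$ is not determined here. Neither are the exact ratios of the Back-Off policy of [1] and of Max-Weight with other coefficients.

## Appendix: Proof of Lemma 4

Condition on $\mathcal F_t$, and write

$$g_k=y_k(t)-\alpha_j(A_j(t)-1),\qquad G=\sigma_j(t)+\alpha_j>0.$$

Since $y_k\le\theta$ and $\alpha_jA_j\ge y_j$, we have $g_k\le G$ for every $k\ne j$. Recall that $\alpha_j=\kappa_jr_j$.

**Case 1: node $j$ transmits.** Then $G=\alpha_j$, and

$$V_j(t)\le\max_{v\ge0}\Big(\alpha_jv-\frac{\kappa_jv^2}2\Big)=\frac{r_j\alpha_j}2\le r_jG.$$

With probability $p_j$ the packet is accepted, so $A_j(t+1)=1$. No other priority decreases. Choosing $\nu_k=b_k$ in (13) then gives

$$V_j(t+1)\ge\sum_{k\ne j}b_ky_k(t)-\frac{\kappa_jF_j^2}2.$$

After a failure, $V_j(t+1)\ge0$. Taking expectations proves the lemma in this case.

**Case 2: node $j$ does not transmit.** Let $\nu$ attain the maximum in (13), and put $\bar\nu=\sum_{k\ne j}\nu_k$. If $\nu_k>0$, decreasing $\nu_k$ cannot improve the objective. Hence

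$$0<\kappa_j\bar\nu\le g_k\le G. \tag{18}$$

In particular, every node in the support of $\nu$ has positive priority and is idle. Unless its packet is accepted, its $g_k$ changes by $\alpha_k-\alpha_j$ in the next slot. The inequality $\kappa_j\bar\nu\le G$ also holds if $\bar\nu=0$.

If no node in the support transmits, use the same $\nu$ in slot $t+1$. This gives

$$V_j(t+1)-V_j(t)\ge-\alpha_j\bar\nu=-r_j\kappa_j\bar\nu\ge-r_jG,$$

as required.

Suppose instead that a node $k$ in the support transmits. After a failure, keeping $\nu$ shows that $V_j$ changes by at least $\nu_k\alpha_k-\alpha_j\bar\nu$. After a success, set $\nu_k$ to zero and keep the other coordinates. The change is then at least

$$-\nu_kg_k-\alpha_j(\bar\nu-\nu_k)+\kappa_j\nu_k\bar\nu-\frac{\kappa_j\nu_k^2}2.$$

The expected change is therefore at least

$$-\alpha_j\bar\nu-p_k\nu_k(g_k-\kappa_j\bar\nu)+\nu_k\Big[(1-p_k)\alpha_k+p_k\alpha_j-\frac{\kappa_jp_k\nu_k}2\Big]. \tag{19}$$

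Because $b_k>0$ and $c_j>0$, we have $p_k\nu_k\le r_k\le r_j$. By (18), the first two terms of (19) sum to at least

$$-r_j\kappa_j\bar\nu-r_j(G-\kappa_j\bar\nu)=-r_jG.$$

Both $\alpha_k$ and $\alpha_j$ are at least $\lambda r_k$. The bracket in (19) is thus at least

$$\lambda r_k-\frac{\kappa_jr_k}2\ge-\frac{(\kappa_j-\lambda)r_j}2.$$

Since $0\le\nu_k\le F_j$, the expected change is at least $-r_jG-r_j(\kappa_j-\lambda)F_j/2$. This proves the lemma. ∎
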